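\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the SNR Ordering of Phase-Shift Keying Channels with Hard-Decision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $M$-ary PSK channel with Gaussian noise and hard-decision detection is compared with the same channel at a higher SNR. The weaker channel is shown to be a degraded version of the stronger one for all SNR pairs if and only if $M\le4$. The stronger channel is less noisy for all pairs if and only if $M\le5$. In the high-SNR limit at a fixed SNR ratio, the advantage needed for each relation is found exactly; for 8-PSK the two values are 6.84 dB and 5.83 dB. Below the second value, the weaker receiver has a positive but exponentially small secrecy capacity against the stronger one, and its exponent is determined. At sufficiently high SNR, the stronger channel is nevertheless more capable. At sufficiently low SNR, degradedness holds for odd $M$, whereas even $M\ge6$ requires an explicit excess of order $\mathrm{SNR}^2$. Noncoherent Rician fading is also treated, and a uniform phase rotation known to the decoder is shown to restore degradedness for every $M$.
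\end{abstract}

\section{Introduction}

The information rates of hard-detected phase-shift keying (PSK) have mostly been studied one signal-to-noise ratio (SNR) at a time. Pierce \cite{Pierce} compared two, three and four phases, and Kramer \emph{et al.} \cite{Kramer} computed spectral efficiencies under soft and hard detection. Gursoy \cite{Gursoy,Gursoy2} found the first two derivatives of the capacity at zero SNR for every constellation size $M$, in both the additive white Gaussian noise (AWGN) and fading channels. Bernardo, Zhu and Evans \cite{Bernardo} studied the choice of input for the same detector.

Broadcast and wiretap problems instead require a comparison of two channels. The standard relations are degradedness \cite{Cover} and the less noisy and more capable orders of K\"orner and Marton \cite{KM}. Criteria for the less noisy order were given by van Dijk \cite{vanDijk} and by Makur and Polyanskiy \cite{MP}, and Ozel and Ulukus \cite{OU} examined cyclically symmetric wiretap channels. With soft detection, a higher SNR is better in all three senses, because the receiver can add noise. The same ordering holds for hard-detected binary PSK, where secrecy requires a weaker eavesdropper (see, e.g., \cite{Hayashi}). The closest work we know is that of Nam and Lee \cite{NamLee}, who showed that quantized receivers allow secrecy against a stronger eavesdropper. Their transmitter chooses its amplitudes freely, so the quantizer is not the maximum likelihood detector of the transmitted alphabet.

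We ask whether a higher SNR gives a better channel in the model of \cite{Gursoy}, where the alphabet is fixed and the detector is matched to it. The answer depends on $M$. We determine exactly which constellations are always ordered in the degraded and in the less noisy sense. For the others, we find the SNR advantage that restores the order in the high- and low-SNR limits. For $M\ge6$, we prove the more capable order when both SNRs are sufficiently high or both are sufficiently low; the intermediate range remains open.

\section{Channel Model}

The input is $x\in\Z_M$, and the received signal is
\begin{equation}
r=h\sqrt{s}\,e^{j2\pi x/M}+n,
\end{equation}
where $s>0$ is the SNR and $n$ is circularly symmetric Gaussian with $E\{|n|^2\}=1$. The channel is memoryless, and $h=1$ until Section \ref{sec:fading}. The detector outputs the index $y$ of the nearest constellation point. This gives a channel $W_s(y|x)=P_s(y-x)$, where $P_s(k)$ is the probability that $\Theta_s=\arg(\sqrt s+n)$ lies within $\pi/M$ of $2\pi k/M$. The density of $\Theta_s$ is
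\begin{equation}\label{eq:density}
f_s(\theta)=\frac{e^{-s}}{\pi}\int_0^\infty u\,e^{-u^2+2u\sqrt s\cos\theta}\,du .
\end{equation}
Let $m=\lfloor M/2\rfloor$, and let $|k|\in\{0,\dots,m\}$ be the cyclic distance from $k$ to $0$. By (\ref{eq:density}), $P_s$ is positive, even and decreasing in $|k|$. We write $*$ for convolution on $\Z_M$, $\delta_k$ for a unit mass, and a dot for $d/ds$. Logarithms are natural.

Let $0<a<b$ be two SNRs, with outputs $Y_a$ and $Y_b$.
\begin{itemize}
\item $W_a$ is \emph{degraded} with respect to $W_b$ if $W_a=W_bV$ for a stochastic matrix $V$.
\item $W_b$ is \emph{less noisy} if $I(U;Y_b)\ge I(U;Y_a)$ for every Markov chain $U\to X\to(Y_a,Y_b)$.
\item $W_b$ is \emph{more capable} if $I(X;Y_b)\ge I(X;Y_a)$ for every input distribution.
\end{itemize}
Each property implies the next. If the intended receiver has SNR $a$ and the eavesdropper has the larger SNR $b$, the secrecy capacity is \cite{CK}
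\begin{equation}
C_{\rm sec}(a,b)=\max_{U\to X\to(Y_a,Y_b)}\,[I(U;Y_a)-I(U;Y_b)].
\end{equation}
It vanishes exactly when $W_b$ is less noisy.

When $P_b$ has a convolution inverse $D$, we put $T=D*P_a$. This is an even function with sum one, and degradedness is equivalent to $T\ge0$.

Let $G(\beta)=P(\beta<\Theta_s<\pi)$ and $\xi=\sqrt{2s}$. With $Q$ the Gaussian tail function, define the decreasing function
\[
R(z)=e^{z^2/2}Q(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zu-u^2/2}\,du .
\]
Differentiating the Gaussian density in its mean and applying the divergence theorem to the wedge $\beta<\theta<\pi$ gives
\begin{equation}\label{eq:flux}
-\frac{dG(\beta)}{d\xi}=\frac{\sin\beta}{\sqrt{2\pi}}\,e^{-\xi^2/2}R(-\xi\cos\beta).
\end{equation}
The function $G$ is classical; see \cite{Pawula}. Finally, set $e_0=0$ and, for $1\le k\le m$,
\begin{equation}
\beta_k=\frac{(2k-1)\pi}{M},\qquad e_k=\sin^2\big(\min\{\beta_k,\pi/2\}\big).
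\end{equation}

\section{PSK over AWGN Channels}

We first record the behavior of the transition probabilities and a test for the less noisy order.

\begin{lemma}\label{lem:tail}
Let $M\ge5$ and $1\le k\le m$. As $s\to\infty$,
\[
P_s(k)\sim A_ks^{-\nu_k}e^{-se_k},\qquad -\dot P_s(k)/P_s(k)\to e_k,
\]
where $A_k>0$, and $\nu_k$ is $1/2$ if $\beta_k\le\pi/2$ and $1$ otherwise. If $k\ge2$ and $e_k<1$, then $e_k>(2k-1)e_1$.
\end{lemma}

\emph{Proof}: As $z\to\infty$, $R(-z)\sim e^{z^2/2}$ and $R(z)\sim1/(z\sqrt{2\pi})$. Thus (\ref{eq:flux}) and l'H\^opital's rule give
\begin{equation}\label{eq:G}
G(\beta)\sim\begin{cases}
e^{-s\sin^2\beta}/(\sqrt{4\pi s}\sin\beta)&\beta<\pi/2\\
e^{-s}/(2\sqrt{4\pi s})&\beta=\pi/2\\
|\tan\beta|\,e^{-s}/(4\pi s)&\pi/2<\beta<\pi,
\end{cases}
\end{equation}
and $-\dot G/G$ tends to the corresponding exponent. For $k<M/2$ we have $P_s(k)=G(\beta_k)-G(\beta_k+2\pi/M)$. The ratio of the second term to the first has a limit below one, which is nonzero only when both exponents equal one. For $k=M/2$, $P_s(k)=2G(\beta_k)$. This proves the asymptotics. The last claim follows from $\sin\beta_k\ge\frac2\pi(2k-1)\sin\frac\pi M$ and $12>\pi^2$. \hfill$\square$

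The case $\eta=0$ of the next lemma is a form of the criteria in \cite{vanDijk,MP}. The parameter $\eta$ turns it into a bound on the secrecy capacity.

\begin{lemma}\label{lem:test}
(i) Suppose that $P_b$ is invertible, $0\le\eta\le1/4$, and every real function $g$ on $\Z_M$ satisfies
\begin{equation}\label{eq:test}
\sum_yP_b(y)(T*g)(y)^2\le\sum_y(P_a(y)+\eta)g(y)^2 .
\end{equation}
Then $C_{\rm sec}(a,b)\le2M\eta\log(1/\eta)$, read as zero for $\eta=0$.

(ii) Suppose that $P_s$ is invertible for $s\in[a,b]$, and define $\ell_s$ by $-\dot P_s=\ell_s*P_s$. If
\begin{equation}\label{eq:form}
\mathcal F_s(g)=\sum_{y,l}P_s(y)\ell_s(l)\big(g(y+l)-g(y)\big)^2\ge0
\end{equation}
for all such $s$ and all $g$, then $W_b$ is less noisy.
\end{lemma}

\emph{Proof}: For an input distribution $p$, let $q_s=p*P_s$. Averaging the translates of (\ref{eq:test}) replaces $P_a,P_b$ by $q_a,q_b$. For a perturbation $v$ of $p$, with $w=v*P_b$, we get
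\begin{align*}
\sum\frac{(v*P_a)^2}{q_a+\eta}
&=\sup_g\sum\big[2w\,(T*g)-(q_a+\eta)g^2\big]\\
&\le\sum\frac{w^2}{q_b}.
\end{align*}
Hence $H(q_b)-H(q_a+\eta)$ is concave in $p$, where $H(q)=-\sum q\log q$. Also $|H(q+\eta)-H(q)|\le M\eta\log(1/\eta)$ for every distribution $q$. Jensen's inequality over $U$ proves (i).

For (ii), let $g_s$ solve $P_s*g_s=P_a*g$, so that $g_a=g$, $g_b=T*g$ and $\dot g_s=\ell_s*g_s$. Since $\ell_s$ is even and sums to zero, the derivative of $\sum P_sg_s^2$ is $-\mathcal F_s(g_s)$. Thus (\ref{eq:test}) holds with $\eta=0$. \hfill$\square$

\subsection{The High-SNR Regime}

For $M\ge5$, define
\begin{align}
\kappa_M&=\max_{1\le k\le m}\frac{e_k-e_{k-1}}{e_1},\\
\lambda_M&=\max_{0\le i\le k<m}\frac{e_{k+1}-2e_i}{(2(k-i)+1)e_1}.
\end{align}
For an SNR ratio $\rho>1$, define also
\begin{gather*}
t_k=\min_{0\le i\le k}\{e_i+\rho(k-i)e_1\},\qquad E_k=\rho e_1+2t_k,\\
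\mathcal K=\{k:1\le k<m,\ E_k<e_{k+1}\}.
\end{gather*}
The set $\mathcal K$ is nonempty exactly when $\rho<\lambda_M$.

\begin{theorem}\label{th:high}
Fix $M\ge5$ and $\rho>1$, and let $b=\rho a$. For all sufficiently large $a$:

(i) $W_a$ is degraded with respect to $W_b$ if and only if $\rho\ge\kappa_M$;

(ii) $W_b$ is less noisy than $W_a$ if and only if $\rho\ge\lambda_M$.

\noindent Moreover, if $\rho<\lambda_M$, then
\begin{equation}\label{eq:exponent}
\lim_{a\to\infty}-\frac1a\log C_{\rm sec}(a,\rho a)=\min_{k\in\mathcal K}E_k .
\end{equation}
\end{theorem}

\emph{Proof}: The approach is to estimate $T$, read degradedness from its signs, and read the secrecy capacity from its magnitudes. Limits are taken as $a\to\infty$, and constants may depend on $M$ and $\rho$.

\emph{Step 1: Estimates of $T$.} Put
\[
\alpha=\frac{P_b(1)}{P_b(0)},\qquad u_k=\max_{0\le i\le k}P_a(i)\alpha^{k-i}.
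\]
Then $u_k=e^{-at_k+o(a)}$. For $k\ge1$ we have $u_k=O(a^{-1/2}e^{-at_k})$ and
\begin{equation}\label{eq:u}
\alpha u_{k-1}\le u_k=\max\{P_a(k),\alpha u_{k-1}\}\le u_{k-1}.
\end{equation}
By Lemma \ref{lem:tail}, every $l\ne0$ satisfies
\begin{equation}\label{eq:steps}
P_b(l)=O(\alpha^{2|l|-1})\quad\text{or}\quad P_b(l)=O(e^{-b}).
\end{equation}
Note also that $e^{-b}=o(P_a(k))$ for every $k$.

Write $P_b=P_b(0)(\delta_0+B)$. For large $a$, the inverse is $D=P_b(0)^{-1}\sum_{i\ge0}(-B)^{*i}$, a sum over walks on $\Z_M$. Walks containing a step of the second kind in (\ref{eq:steps}) contribute $O(e^{-b})$ in total. Among the remaining walks from $0$ to $l$, those of total length above $|l|$ or with a non-unit step contribute $O(\alpha^{|l|+1})$. Therefore
\[
D(l)=(1+o(1))(-\alpha)^{|l|}+O(e^{-b}),
\]
with an extra factor of two when $l=M/2$. Convolving with $P_a$, and using $|k-i|\ge|k|-|i|$ and the monotonicity of $P_a$, gives
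\begin{equation}\label{eq:major}
|T(k)|\le(|D|*P_a)(k)=O(u_{|k|}).
\end{equation}
For $0\le k<M/2$, the indices $i\notin\{0,\dots,k\}$ gain an extra factor $\alpha$, so
\begin{equation}\label{eq:T}
T(k)=\sum_{i=0}^kP_a(i)(-\alpha)^{k-i}+o(u_k).
\end{equation}
For $k=M/2$, we have $T(k)=(1+o(1))P_a(k)+O(\alpha u_{k-1})$.

Suppose that $k\ge1$ and $e_k<1$. In (\ref{eq:T}), the term $i=0$ is negligible beside the term $i=1$. The other terms carry the distinct powers $a^{-(k-i+1)/2}$. One term therefore dominates, even when exponents tie, and
\begin{equation}\label{eq:nocancel}
|T(k)|\sim u_k .
\end{equation}

\emph{Step 2: Degradedness.} Let $\psi_k=\alpha P_a(k-1)/P_a(k)$. Then $\psi_1\to0$, and for $k\ge2$,
\[
\psi_k\asymp a^{\nu_k-\nu_{k-1}-1/2}\,e^{-a(\rho e_1-e_k+e_{k-1})}.
\]
If $\rho<\kappa_M$, take the least $k$ with $e_k-e_{k-1}>\rho e_1$. Then $2\le k<M/2$, $\psi_i\to0$ for $i<k$, and $\psi_k\to\infty$. By (\ref{eq:T}), $T(k)\sim-\alpha P_a(k-1)<0$.

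If $\rho\ge\kappa_M$, then $\psi_k\to0$ unless both $\beta_{k-1}\le\pi/2<\beta_k$ and $e_k-e_{k-1}=\rho e_1$. For $M\ge6$ this exception cannot occur, since the first condition gives
\[
e_k-e_{k-1}<\sin^2\tfrac{2\pi}M\le\sin\tfrac{2\pi}M\sin\tfrac{4\pi}M=e_2-e_1 .
\]
When all $\psi_k\to0$, we get $T(k)\sim P_a(k)>0$ for all $k$. The only remaining case is $M=5$, $k=2$, $\rho=\cot^2(\pi/5)$. There (\ref{eq:G}) gives
\[
\psi_2\to\big(\sin\tfrac\pi5\cos\tfrac\pi5\tan\tfrac{2\pi}5\big)^{-1}<0.69,
\]
so again $T>0$. This proves (i).

\emph{Step 3: Upper bound on $C_{\rm sec}$.} Let $1\le z\le m$. By (\ref{eq:u}), $u_z^2\le P_a(z)^2+\alpha u_{z-1}^2$, and $u_{|z-y|}\le\alpha^{1-|y|}u_{z-1}$ for $y\ne0$. With (\ref{eq:steps}) and (\ref{eq:major}), this yields
\[
\sum_yP_b(y)T(z-y)^2=O(\alpha u_{z-1}^2)+o(P_a(z)).
\]
For $z=1$, the right side is $o(P_a(1))$. For $z=k+1\ge2$, we have $\alpha u_k^2=O(a^{-3/2}e^{-aE_k})$, which is $o(P_a(z))$ unless $k\in\mathcal K$.

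Let $\eta_0=\sum_{k\in\mathcal K}e^{-aE_k}$. For large $a$ and every $g$ with $g(0)=0$, the Cauchy--Schwarz inequality now gives
\[
\sum P_b(T*g)^2-\sum P_ag^2\le O(\eta_0)\sum g^2 .
\]
The left side is unchanged when a constant is added to $g$, and $\sum(g-g(0))^2\le(2M+2)\sum g^2$. Hence (\ref{eq:test}) holds with $\eta=O(\eta_0)$. By Lemma \ref{lem:test}, $C_{\rm sec}=0$ if $\mathcal K$ is empty, and otherwise $C_{\rm sec}\le\exp(-a\min_{\mathcal K}E_k+o(a))$.

\emph{Step 4: Lower bound on $C_{\rm sec}$.} Let $k$ be the least element of $\mathcal K$. Since $t_k$ is nondecreasing, this $k$ minimizes $E_k$. Also $e_k<1$, since otherwise $k-1$ would lie in $\mathcal K$. For a small constant $\theta>0$, set
\[
\epsilon=\theta\alpha u_k,\qquad v=\epsilon(\delta_1-\delta_0)*D .
\]
Let $p(x)=|v(x)|$ for $x\ne0$, and put the remaining mass, which tends to one, at $0$. Let $U=\pm1$ be equiprobable, and let $X$ have the distribution $p+Uv$ given $U$. For $|z|\le1$,
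\[
z^2\le(1+z)\log(1+z)+(1-z)\log(1-z)\le2z^2 .
\]
Thus $I(U;Y_s)$ lies between one half of $\sum(v*P_s)^2/(p*P_s)$ and that sum.

At the stronger receiver, $v*P_b=\epsilon(\delta_1-\delta_0)$, so
\[
I(U;Y_b)\le C\epsilon^2/\alpha=C\theta^2\alpha u_k^2 .
\]
At the weaker receiver, we keep only the output $k+1$. Since $k\in\mathcal K$, we have $P_a(k+1)=o(\epsilon u_k)$ and $u_{k+1}=o(u_k)$. By (\ref{eq:major}) and (\ref{eq:nocancel}),
\begin{gather*}
|(v*P_a)(k+1)|=\epsilon|T(k)-T(k+1)|\sim\epsilon u_k,\\
(p*P_a)(k+1)\le(P_a+|v|*P_a)(k+1)=O(\epsilon u_k).
\end{gather*}
Hence $I(U;Y_a)\ge c\theta\alpha u_k^2$ for large $a$, with $c,C>0$ independent of $\theta$. Taking $\theta=c/(2C)$ gives $C_{\rm sec}\ge e^{-aE_k+o(a)}$. This completes the proof of (ii) and (\ref{eq:exponent}). \hfill$\square$

\emph{Remark:} For 8-PSK, $\kappa_8=2+2\sqrt2$, $\lambda_8=1+2\sqrt2$, and the exponent is $(\rho+2)\sin^2(\pi/8)$. The transmitter nearly always sends $0$ and varies the small probability of sending $1$. The stronger receiver confuses this with its own errors. The weaker receiver occasionally turns a $1$ into a $2$, an output that almost never arises from a $0$. The factor $D$ in $v$ cancels the corresponding signal at the stronger receiver.

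The next result shows that the auxiliary variable $U$ is essential to this effect.

\begin{theorem}\label{th:capable}
For every $M\ge5$, there is a finite $s_M^+$ such that $W_b$ is more capable than $W_a$ whenever $b>a\ge s_M^+$.
\end{theorem}

\emph{Proof}: Fix an input distribution $p$, and let $q=p*P_s$. For $l\ne0$, put $\epsilon_l=P_s(l)/P_s(0)$ and $w_l=-\dot P_s(l)$, with sums $\epsilon$ and $w$. By Lemma \ref{lem:tail}, for large $s$ we have $e^{-2s}\le\epsilon_l\le1$ and $w_l\ge e_1\epsilon_l/2$, while $\epsilon\to0$ and $sw\to0$. Differentiation gives
\[
\frac{d}{ds}I(X;Y_s)=\sum_x\sum_{l\ne0}p(x)\,w_l\log\frac{q(x+l)}{\epsilon_lq(x)} .
\]
Write $q(x)=P_s(0)(p(x)+N(x))$, where $N(x)=\sum_{l\ne0}\epsilon_lp(x-l)$. Call $x$ \emph{heavy} if $p(x)\ge N(x)$. For heavy $x$, the logarithm is at least
\[
\log\Big(1+\frac{p(x+l)}{\epsilon_lp(x)}\Big)-\frac{N(x)}{p(x)} .
\]
For every other $x$, it is at least $-2s$. Set
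\begin{gather*}
S=\sum_x\min\{p(x),N(x)\},\\
S'=\sum_{x\text{ heavy}}\ \sum_{l\ne0}\min\{\epsilon_lp(x),p(x+l)\}.
\end{gather*}
Since $\log(1+z)\ge\min\{z,1\}\log2$, the derivative is at least $\frac12e_1S'\log2-2swS$. The inputs that are not heavy have total mass at most $S$, so they contribute at most $\epsilon S$ to $\sum_xN(x)$. Therefore $S\le S'+\epsilon S$. The derivative is thus nonnegative beyond a threshold that does not depend on $p$. \hfill$\square$

\subsection{The Low-SNR Regime}

At low SNR, the answer depends on the parity of $M$. For even $M\ge6$, define
\begin{gather*}
J_l=\sum_{k\in\Z_M}\frac{\cos(2\pi kl/M)}{|k|+1}+\frac{4(M-2)}{M(M+2)}\cos\frac{2\pi l}M,\\
\tau_M=\max_{l\ne0,\ l\text{ even}}\frac{8J_l}{M}\sin^2\frac{\pi l}M .
\end{gather*}
For example, $\tau_6=1/4$ and $\tau_8=4/15$.

\begin{theorem}\label{th:low}
(i) For every $M\ge5$, there is an $s_M^->0$ such that $W_b$ is less noisy than $W_a$ whenever $0<a<b\le s_M^-$. If $M$ is odd, $W_a$ is also degraded with respect to $W_b$ in this range.

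(ii) If $M\ge6$ is even, then $\tau_M>0$. Let $b=a+(\tau+o(1))a^2$ as $a\to0$, with $\tau>0$. For small $a$, degradedness holds if $\tau>\tau_M$ and fails if $\tau<\tau_M$.
\end{theorem}

\emph{Proof}: Expanding (\ref{eq:density}) gives, for $k\ge0$,
\[
c_k=E\{e^{jk\Theta_s}\}=e^{-s}\sum_{i\ge0}\frac{\Gamma(1+i+k/2)}{i!\,(k+i)!}\,s^{i+k/2}.
\]
Integrating the Fourier series of $f_s$ over the sectors shows that the discrete Fourier transform of $P_s$ is
\begin{equation}\label{eq:dft}
\hat P_s(k)=\sum_{i\equiv k\ (\mathrm{mod}\ M)}c_{|i|}\,\frac{\sin(i\pi/M)}{i\pi/M}.
\end{equation}
This equals $s^{|k|/2}$ times an analytic function of $\sqrt s$ that is positive at zero. Hence $P_s$ is invertible for small $s$, and $2s\ell_s$ tends to the function $\ell_*$ whose transform is $-|k|$. By the formula for the Fej\'er kernel,
\[
\ell_*(l)=\frac{\sin^2(\pi ml/M)}{M\sin^2(\pi l/M)},\qquad l\ne0 .
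\]
These values are nonnegative, and $\ell_*(1)>0$. The limit of $2s\mathcal F_s$ is therefore positive definite modulo constants, and Lemma \ref{lem:test} gives the less noisy order. For odd $M$, $m$ is coprime to $M$, so $\ell_s(l)>0$ for all $l\ne0$ and small $s$. Then $T$, the convolution exponential of $\int_a^b\ell_s\,ds$, is nonnegative. This proves (i).

For even $M$, $\ell_*(l)$ vanishes at even $l\ne0$, and the next order decides. For $0\le k\le m$, $s^{-k/2}\hat P_s(k)$ is now analytic in $s$. By (\ref{eq:dft}), its logarithmic derivative at zero is
\[
\chi_k=-\frac{k}{2(k+1)}+\frac{m-1}{2m(m+1)}\,\mathbf 1\{k=m-1\},
\]
where the second term comes from $i=-(m+1)$. For $b=a+\tau a^2$ and $\omega=\frac12\log(1+\tau a)$, we obtain
\[
\hat T(k)=1-\omega|k|+\tfrac12\omega^2|k|^2-\tau a^2\chi_{|k|}+O(a^3),
\]
uniformly for bounded $\tau$. Thus $T(0)>0$, and $T(l)=\omega\ell_*(l)+O(a^2)>0$ for odd $l$. For even $l\ne0$,
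\begin{gather*}
\sum_k|k|^2\cos\frac{2\pi kl}M=\frac{M}{2\sin^2(\pi l/M)},\\
\sum_k\chi_{|k|}\cos\frac{2\pi kl}M=\frac{J_l}2 .
\end{gather*}
Consequently
\[
T(l)=\tau a^2\Big(\frac{\tau}{16\sin^2(\pi l/M)}-\frac{J_l}{2M}\Big)+O(a^3),
\]
which gives the threshold $\tau_M$.

It remains to show that $\tau_M>0$. For even $l$ and $0<z<1$,
\[
\sum_kz^{|k|}\cos\frac{2\pi kl}M=\frac{(1-z^2)(1-z^m)}{1-2z\cos(2\pi l/M)+z^2}>0 .
\]
Integrating over $z$ shows that the sum in $J_2$ is positive. The other term is nonnegative for $M\ge8$, and $J_2=1/4$ for $M=6$. \hfill$\square$

\subsection{Ordering at All SNRs}

\begin{theorem}\label{th:all}
Let $M\ge2$.

(i) $W_a$ is degraded with respect to $W_b$ for all $0<a<b$ if and only if $M\le4$.

(ii) $W_b$ is less noisy than $W_a$ for all $0<a<b$ if and only if $M\le5$.
\end{theorem}

\emph{Proof}: For $M=2,3$, $W_s$ is an $M$-ary symmetric channel whose error probability decreases from $1-1/M$, by (\ref{eq:flux}). For $M=4$, it is a product of two binary channels of this kind. These families are degraded. In the other direction, $\kappa_5=\cot^2(\pi/5)>1$, and for $M\ge6$,
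\[
\lambda_M\ge e_2/e_1-2=(1+2\cos(2\pi/M))^2-2\ge2 .
\]
Theorem \ref{th:high} thus gives both ``only if'' statements. It remains to verify (\ref{eq:form}) for $M=5$ at every $s$.

\emph{Step 1: A convexity property.} Write $P_i=P_s(i)$ and $G=G(\pi/5)=P_1+P_2$, which decreases from $2/5$ to $0$. Let $\varphi=(1+\sqrt5)/2$, $c=\cos(\pi/5)$ and $c'=\cos(2\pi/5)$. Since $P_2=G(3\pi/5)$, (\ref{eq:flux}) gives
\[
\mu:=\frac{dP_2}{dG}=\varphi\,\frac{R(c'\xi)}{R(-c\xi)},
\]
which decreases from $\varphi$ to $0$ as $\xi$ grows. We claim that $\mu$ is convex as a function of $G$.

Let $\zeta(z)=\frac d{dz}\log R(-z)$. This is the mean of an $N(z,1)$ variable conditioned to be positive, and $\zeta'=1-\zeta(\zeta-z)>0$ is its variance. Put $z=c\xi$ and
\[
L=-\frac{d\log\mu}{d\xi}=c\,\zeta(z)+c'\zeta(-c'\xi).
\]
Then $L\ge c\,\zeta(z)$ and $dL/d\xi\le c^2\zeta'(z)$. Using (\ref{eq:flux}) again,
\begin{align*}
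\frac d{d\xi}\log\frac{d\mu}{dG}&=-L+\frac1L\frac{dL}{d\xi}+\xi-c\,\zeta(z)\\
&\le-c\big[3\zeta-1/\zeta-(1+c^{-2})z\big].
\end{align*}
Let $\Delta(z)=\zeta(z)-z=1/(\sqrt{2\pi}R(-z))$. Since $1+c^{-2}<2.53$, the bracket is at least $(0.47\zeta-1/\zeta)+2.53\Delta$. Here $\zeta$ increases and $\Delta$ decreases, and
\[
\Delta(0)>0.797,\quad\Delta(0.8)>0.367,\quad\Delta(1.4)>0.162 .
\]
The bracket therefore exceeds $-0.89+0.92$ on $[0,0.8]$, $-0.31+0.40$ on $[0.8,1.4]$, and $0.09$ on $[1.4,\infty)$. Hence $d\mu/dG$ decreases in $\xi$, which proves the claim.

Let $\bar\mu=(1/5-P_2)/(2/5-G)$, the average of $\mu$ over $[G,2/5]$. By monotonicity and convexity, $\mu\le\bar\mu\le(\mu+\varphi)/2<\varphi$. Thus
\begin{equation}\label{eq:t}
0<t:=\frac{P_1-P_2}{P_0-P_2}=\frac{2\bar\mu-1}{\bar\mu+2}\le\frac{2(\mu+\varphi-1)}{\mu+\varphi+4}.
\end{equation}
From $\bar\mu<\varphi$ we also get $t<1/\varphi$ and $1+t>\bar\mu\ge\mu$.

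\emph{Step 2: Reduction to a scalar inequality.} With $A=P_0-P_2$, the nontrivial Fourier coefficients of $P_s$ are $A(1+t/\varphi)$ and $A(1-\varphi t)$, so $P_s$ is invertible. Dividing $\ell_s(1),\ell_s(2)$ by the positive number $-\dot G/A$ gives $\ell_1,\ell_2$ with
\[
(1-t)\ell_1+\ell_2=1,\qquad t\ell_1+(1+t)\ell_2=\mu .
\]
The determinant $1-t-t^2$ is positive. Hence $\ell_1>0$ and
\[
\varrho:=-\frac{\ell_2}{\ell_1}=\frac{t-\mu(1-t)}{1+t-\mu}.
\]
If $\varrho\le0$, then (\ref{eq:form}) is immediate. Assume $\varrho>0$, that is, $t>\mu/(1+\mu)$. Together with (\ref{eq:t}), this gives $(\mu-\varphi)(\mu-2/\varphi^2)>0$. So $\mu<2/\varphi^2$, and $t<0.44$ by (\ref{eq:t}).

The vector $P_s$ is a nonnegative combination of translates of $\delta_0+t\delta_1+t\delta_{-1}$. It suffices to prove (\ref{eq:form}) with this weight in place of $P_s$. Take $g(0)=0$, split $g$ into its even and odd parts, and write $g_i$ for the value of a part at $i$. Up to a positive factor, the two forms are
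\begin{gather*}
(1+t)g_1^2+(1-\varrho)t(g_1-g_2)^2-\varrho g_2^2,\\
(1+t-4\varrho t)g_1^2+t(g_1-g_2)^2-\varrho t(g_1+g_2)^2-\varrho g_2^2 .
\end{gather*}
Their determinants are, respectively,
\begin{gather*}
t+t^2-\varrho(1+3t+t^2)+\varrho^2t,\\
t+t^2-\varrho(1+3t+9t^2)+\varrho^2(5t+4t^2).
\end{gather*}
If $\varrho\le t(1+t)/(1+3t+9t^2)$, both determinants and both coefficients of $g_1^2$ are positive. This condition rearranges to $\mu(1+t+5t^2-9t^3)\ge t^2(1+8t)$. Since $t<5/9$, it is enough to show
\begin{equation}\label{eq:F}
\mu\ge F(t):=\frac{t^2(1+8t)}{1+t}.
\end{equation}

\emph{Step 3: Proof of (\ref{eq:F}).} The function $F$ is increasing and convex, with $F(0.3)<0.24$ and $F(0.44)<0.61$.

Suppose first that $\mu\ge1/4$. The case $t\le0.3$ is clear. For $0.3\le t\le0.44$, (\ref{eq:t}) gives $\mu\ge(5.618t-1.237)/1.7$. This line lies above $F$ at both endpoints, and hence throughout the interval.

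Now suppose that $\mu<1/4$. Since $\mu>0.27$ at $\xi=1.6$, we have $z:=\xi\sin(\pi/5)>0.94$. Thus $Q(z)<0.174$ and $R(z)<0.271$. The wedge defining $G$ lies in a half-plane of probability $Q(z)$, so
\[
t\le\frac G{1-2G}\le1.534\,Q(z)<0.267,
\]
and $F(t)\le5.85\,Q(z)^2$. On the other hand, $c'\xi\le z$ and $c^2\xi^2\le2z^2$. Therefore
\[
\mu\ge\varphi R(z)e^{-z^2}=\frac{\varphi\,Q(z)^2}{R(z)}\ge5.95\,Q(z)^2 .
\]
This proves (\ref{eq:F}), and Lemma \ref{lem:test} completes the proof. \hfill$\square$

Superposition coding achieves the capacity region of a two-receiver broadcast channel in which one receiver is more capable \cite{ElGamal}. Theorems \ref{th:capable}--\ref{th:all} therefore give the following.

\begin{corollary}
Superposition coding achieves the capacity region of the hard-decision $M$-PSK broadcast channel with SNRs $a<b$ if $M\le5$, if $b\le s_M^-$, or if $a\ge s_M^+$.
\end{corollary}

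\begin{table}[t]
\caption{SNR advantage in dB required in the high-SNR limit}
\label{tab}
\centering
\begin{tabular}{c|cccccc}
$M$&5&6&7&8&16&32\\ \hline
Degraded, $\kappa_M$&2.77&4.77&6.07&6.84&10.02&13.08\\
Less noisy, $\lambda_M$&0&3.01&4.84&5.83&7.86&9.57
\end{tabular}
\end{table}

Table \ref{tab} evaluates the thresholds of Theorem \ref{th:high}. At high SNR, 8-PSK alone separates the three orders. With an advantage below $\lambda_8$, the stronger receiver is more capable but not less noisy. Between $\lambda_8$ and $\kappa_8$, it is less noisy but cannot simulate the weaker one. Both thresholds grow linearly in $M$: we have $\lambda_M\le\kappa_M\le2\pi/(Me_1)$, while $i=0$ and $k\sim M/4$ give $\lambda_M\ge(2/\pi^2+o(1))M$. Hence no fixed margin in dB orders all constellation sizes. The secrecy rates in (\ref{eq:exponent}) are exponentially small, so their significance is structural. For $M\ge6$, a converse argument cannot assume that the receiver with the higher SNR is less noisy.

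\section{PSK over Fading Channels}\label{sec:fading}

\subsection{Coherent Fading Channels}

Suppose that $\arg h$ is uniform and independent of $|h|$, and that the decoder knows $h$. We keep the sectors fixed, so that the output is $h$ together with the sector index of $r$. This differs from the coherent detector of \cite{Gursoy}, which aligns the sectors with $h$. The case $|h|=1$ is the AWGN channel with a randomly rotated detector.

\begin{theorem}
In this model, for every $M\ge2$, every fixed distribution of $|h|$, and all $0<a<b$, the channel at SNR $a$ is degraded with respect to the channel at SNR $b$.
\end{theorem}

\emph{Proof}: We first treat the unquantized phase, by a hitting-time argument of the kind used for von Mises laws in \cite{PY}. Let $dZ_t=Z_t\,dt+dB_t$ with $Z_0=\sqrt a$, where $B$ is a standard planar Brownian motion. Then $e^{-t}Z_t$ converges to a variable distributed as $\sqrt a+n$. Hence $|Z_t|\to\infty$, and the limiting angle is distributed as $\Theta_a$. Let $\Xi$ be the angle at which $Z$ first reaches radius $\sqrt b$. The strong Markov property and rotation invariance give
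\begin{equation}\label{eq:ou}
\Theta_a\overset{d}{=}\Xi+\Theta_b\pmod{2\pi},
\end{equation}
with independent summands.

The rotation acts as a subtractive dither \cite{Schuchman}. Condition on $|h|>0$; the case $h=0$ is trivial. The angle
\[
\arg r=2\pi x/M+\Theta_{|h|^2s}+\arg h
\]
is uniform and independent of its first two terms. So the index $y$ and the rounding error $\varepsilon=2\pi y/M-\arg r$ are uniform, and are independent of each other and of those terms. The output is thus equivalent to
\[
2\pi y/M-\arg h=2\pi x/M+\Theta_{|h|^2s}+\varepsilon \pmod{2\pi},
\]
together with the uninformative index $y$. Adding the independent angle $\Xi$ of (\ref{eq:ou}) for the pair $(|h|^2a,|h|^2b)$ converts this statistic from SNR $b$ to SNR $a$. \hfill$\square$

\subsection{Noncoherent Fading Channels}

Now let $h$ be unknown and independent across symbols, with a proper complex Gaussian law of mean $d>0$ and variance $\gamma^2>0$. As shown in \cite{Gursoy}, the hard-decision channel is then $W_{\sigma(s)}$, where
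\[
\sigma(s)=\frac{d^2s}{\gamma^2s+1}
\]
increases from zero to the Rician factor $\mathsf K=d^2/\gamma^2$.

\begin{corollary}
In the noncoherent Rician channel:

(i) All SNR pairs are ordered by degradation if $M\le4$, or if $M\ge5$ is odd and $\mathsf K\le s_M^-$. They are ordered in the less noisy sense if $M\le5$ or $\mathsf K\le s_M^-$.

(ii) For even $M\ge6$, $b=a+\tau a^2$ and small $a$, degradedness holds if $\tau>d^2\tau_M$ and fails if $0<\tau<d^2\tau_M$.

(iii) For each $M\ge6$ and all sufficiently large $\mathsf K$, some SNR pair has positive secrecy capacity against the stronger receiver.
\end{corollary}

\emph{Proof}: Part (i) follows from Theorems \ref{th:low} and \ref{th:all}. Part (ii) follows from Theorem \ref{th:low}, since $\sigma(b)-\sigma(a)=(\tau/d^2+o(1))\sigma(a)^2$. For (iii), take an AWGN pair with $C_{\rm sec}>0$ from Theorem \ref{th:high}. It lies in the range of $\sigma$ once $\mathsf K$ exceeds its larger SNR. \hfill$\square$

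\end{document}
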